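\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[marginratio=1:1,height=600pt,width=460pt,tmargin=100pt]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\FB}{\mathrm{FB}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\title{Stability by Transport: A Short Proof of Deformation Stability for Rotation-Equivariant Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Qiu, Calderbank and Sapiro showed that a rotation-equivariant network with decomposed convolutional filters (RotDCF) stays nearly equivariant when the rotation of its input is perturbed by a small deformation.
This paper gives a short, self-contained proof of their theorem.
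We undo the deformation continuously, so that the input solves a transport equation, and measure how far each layer is from solving the same equation.
By the chain rule, the nonlinearity adds no error.
By an integration by parts, the error added by a convolution is dominated by another convolution.
Young's inequality is then the only integral-operator estimate required.
The proof gives smaller constants, and applies to all $C^1$ deformations with distortion below $1$, in place of $C^2$ deformations with distortion below $\frac15$.
\end{abstract}

\section{Introduction}

A rotation-equivariant convolutional neural network (CNN) responds to a rigid rotation of an image by a known transformation of its features.
Rotations in real images are seldom rigid, so it matters how this property degrades under a deformation $u\mapsto u-\tau(u)$.
The main theorem on RotDCF Nets \cite[Theorem 3.3]{rotdcf} answers this question.
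In the notation and under the assumptions recalled below, it states that
\begin{equation}\label{eq:original}
\|x^{(L)}[D_\rho D_\tau x]-T_\rho x^{(L)}[x]\|
\le \big(8L|\nabla\tau|_\infty+2\cdot 2^{-j_L}|\tau|_\infty\big)\|x\|.
\end{equation}

The proof in \cite{rotdcf} rests on two estimates for a finite deformation, whose details are left to an adaptation of \cite{dcf}.
One moves $D_\tau$ past a layer, and the other removes it after the last layer.
Neither concerns a convolution operator.
For example, with $\phi=\mathrm{id}-\tau$, the commutator of $D_\tau$ with a single filter $W$ has the kernel
\[
W(u'-\phi(u))-W(\phi^{-1}(u')-u)\,|\det\nabla\phi^{-1}(u')|,
\]
in which both the displacement of the filter and the deviation of the Jacobian from $1$ must be controlled.

This paper proves \eqref{eq:original} without either estimate.
We join $D_\tau x$ to $x$ by a path, differentiate the whole network along it, and integrate once at the output.
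This has three advantages:
\begin{itemize}
\item[(1)] No filter is ever deformed. The inequality that makes a layer bounded also controls both terms of \eqref{eq:original}, see Proposition \ref{prop:layer}.
\item[(2)] No Jacobian is compared with $1$. The proof of the theorem uses a nonlinear change of variables only to bound the norm of the input.
\item[(3)] The conclusion is stronger and the hypotheses on $\tau$ are weaker, see Theorem \ref{thm:main}.
\end{itemize}
The Appendix contains the complete proofs, which invoke no result of \cite{rotdcf} or \cite{dcf}.

\subsection{Related Work}

{\bf Stability of deep representations.}
Mallat \cite{mallat} proved deformation stability of the scattering transform through commutators with $D_\tau$.
Bietti and Mairal \cite{bietti} did so for convolutional kernel networks, applying Schur's test to the kernel of the commutator.
The closest works to this one are \cite{dcf}, on regular CNNs with Fourier-Bessel filters, and its rotation-equivariant extension \cite{rotdcf}.
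We keep, and prove again, their elementary preliminaries: exact equivariance, the bounds on the integrals of the filters, the $L^2$ bound for a layer, and the centering of features at the response to a zero input.
Bounds of the same shape as \eqref{eq:original} were later obtained for networks that are equivariant to scaling \cite{scdcf,rst}.

{\bf Infinitesimal transformations.}
The commutator of a convolution with a Lipschitz vector field is the subject of Friedrichs' lemma \cite{friedrichs}, which is a basic tool for transport equations \cite{dl}.
Proposition \ref{prop:layer}(c) is this classical computation, applied to a joint convolution.
Gruver, Finzi, Goldblum and Wilson \cite{lie} measured the equivariance of trained networks by Lie derivatives, and observed that the chain rule splits the error over the layers.
The contribution here is to combine these two ideas with a path along which they integrate to the finite bound \eqref{eq:original}.
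We are not aware of an earlier proof of \eqref{eq:original} by this route.

\section{The RotDCF Net}

\subsection{Joint Convolutions}

A feature at layer $l$ is a real function $z(u,\alpha,\lambda)$ of $u\in\R^2$, $\alpha\in S^1$ and $\lambda\in[M_l]=\{1,\dots,M_l\}$.
The circle is given total mass $1$, and
\[
\|z\|^2=\frac{1}{M_l|\Omega|}\sum_{\lambda}\int_{S^1}\int_{\R^2}z(u,\alpha,\lambda)^2\,du\,d\alpha,
\]
where $|\Omega|$, the area of the image domain, serves only as a fixed constant.
Gradients, and compositions with maps of $\R^2$, always act on the spatial variable.

Let $\Theta_\alpha$ be the rotation by $\alpha$.
For a family of filters $F=\{F_{\lambda',\lambda}(v,\beta)\}$, with $\lambda'\in[M_{l-1}]$ and $\lambda\in[M_l]$, put
\begin{equation}\label{eq:conv}
K_Fz(u,\alpha,\lambda)=\sum_{\lambda'}\int_{S^1}\int_{\R^2}z(u+v,\alpha+\beta,\lambda')\,F_{\lambda',\lambda}(\Theta_\alpha v,\beta)\,dv\,d\beta .
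\end{equation}
The network with filters $W^{(l)}$, biases $b^{(l)}(\lambda)$ and pointwise nonlinearity $\sigma$ maps a square-integrable input $x(u,\lambda)$ to
\[
x^{(0)}[x]=x,\qquad x^{(l)}[x]=\sigma\big(K_l\,x^{(l-1)}[x]+b^{(l)}\big),\qquad K_l:=K_{W^{(l)}}.
\]
We regard $x$ and $W^{(1)}$ as constant in the angle, so the first layer needs no separate treatment.

\subsection{Decomposed Filters}

The real Fourier-Bessel functions $\psi_k$ are the Dirichlet eigenfunctions of the unit disk, $-\Delta\psi_k=\mu_k\psi_k$, extended by zero.
With the normalization used in \cite{rotdcf,dcf},
\begin{equation}\label{eq:fb}
\int\psi_k\psi_{k'}=\pi\delta_{kk'},\qquad
\int\nabla\psi_k\cdot\nabla\psi_{k'}=\pi\mu_k\delta_{kk'},\qquad \mu_k\ge4 .
\end{equation}
The last inequality holds because the disk lies in the square $(-1,1)^2$, whose first Dirichlet eigenvalue is $\pi^2/2$.
Let $\{\varphi_m\}$ be the real orthonormal Fourier basis of $S^1$, with $\varphi_0=1$.
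The filters are
\[
W^{(l)}_{\lambda',\lambda}(v,\beta)=\sum_{k,m}a^{(l)}_{\lambda',\lambda}(k,m)\,2^{-2j_l}\psi_k(2^{-j_l}v)\,\varphi_m(\beta),
\]
where only $m=0$ occurs for $l=1$.
The scales $j_l$ are arbitrary and the sums may be infinite.
The size of the coefficients is measured by $\|a\|_{\FB}^2=\sum_{k,m}\mu_k\,a(k,m)^2$ and
\[
A_l=\pi\max\Big\{\sup_\lambda\sum_{\lambda'}\|a^{(l)}_{\lambda',\lambda}\|_{\FB},\ \frac{M_{l-1}}{M_l}\sup_{\lambda'}\sum_{\lambda}\|a^{(l)}_{\lambda',\lambda}\|_{\FB}\Big\}.
\]

\section{Analysis of Deep Features}\label{sec:3}

We first record exact equivariance, which removes the rotation from the problem, and then turn to deformations.

\subsection{Equivariance under Rotations}

For the rotation $\rho u=u_0+\Theta_t(u-u_0)$, define
\[
D_\rho x(u,\lambda)=x(\rho u,\lambda),\qquad T_\rho z(u,\alpha,\lambda)=z(\rho u,\alpha-t,\lambda).
\]
The map $T_\rho$ preserves the norm, and it agrees with $D_\rho$ on inputs.

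\begin{proposition}\label{prop:equiv}
For every rotation $\rho$ and every $l$, $x^{(l)}[D_\rho x]=T_\rho x^{(l)}[x]$.
\end{proposition}

This is the direct half of \cite[Theorem 3.1]{rotdcf}.
The converse half plays no part in stability and is not considered here.

\subsection{Stability under Deformations}

{\bf Assumptions on the network.}
These are the same as in \cite{rotdcf}:
\begin{itemize}
\item[] {\bf (A1)} $|\sigma(p)-\sigma(q)|\le|p-q|$ for all $p,q\in\R$.
\item[] {\bf (A2)} $A_l\le1$ for all $l$.
\end{itemize}

{\bf A single convolution.}
For a vector field $V$ on $\R^2$, write $|V|_\infty=\sup_u|V(u)|$, and let $|\nabla V|_\infty$ be the supremum of the operator norm of $\nabla V$.
Call a feature \emph{regular} if it is $C^1$ in $u$, is bounded together with its gradient, and vanishes for $u$ outside a compact set.

\begin{proposition}\label{prop:layer}
Assume (A2). Every square-integrable feature $z$ at layer $l-1$ satisfies
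\begin{itemize}
\item[(a)] $\|K_lz\|\le\frac12\|z\|$.
\end{itemize}
If $z$ is regular and $V$ is a $C^1$ vector field, then also
\begin{itemize}
\item[(b)] $\|V\cdot\nabla K_lz\|\le2^{-j_l}|V|_\infty\|z\|$,
\item[(c)] $\|V\cdot\nabla K_lz-K_l(V\cdot\nabla z)\|\le2|\nabla V|_\infty\|z\|$.
\end{itemize}
\end{proposition}

Here and below, a bound that contains an infinite supremum is void.

{\bf The whole network.}
Let $D_\tau z=z\circ(\mathrm{id}-\tau)$, and assume:
\begin{itemize}
\item[] {\bf (A3$'$)} $\tau:\R^2\to\R^2$ is $C^1$ and $|\nabla\tau|_\infty<1$.
\end{itemize}
We write $\kappa=(1-|\nabla\tau|_\infty)^{-1}$.
Assumption (A3) of \cite{rotdcf} asks that $\tau$ be $C^2$ with $|\nabla\tau|_\infty<\frac15$, so it implies (A3$'$) with $\kappa<\frac54$.

\begin{theorem}\label{thm:main}
Under (A1), (A2) and (A3$'$), for every rotation $\rho$, every square-integrable input $x$ and every $L\ge1$,
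\[
\|x^{(L)}[D_\rho D_\tau x]-T_\rho x^{(L)}[x]\|
\le 2^{1-L}\big(2\kappa^2L|\nabla\tau|_\infty+\kappa\,2^{-j_L}|\tau|_\infty\big)\|x\|.
\]
In particular \eqref{eq:original} holds under (A3), since then $2\kappa^2<\frac{25}{8}<8$ and $\kappa<2$.
\end{theorem}

The proof depends on the choice of path.
The obvious path $D_{s\tau}x$ is transported by the field $(I-s\nabla\tau)^{-1}\tau$, whose gradient involves second derivatives of $\tau$, and these do not appear in \eqref{eq:original}.
We use $D_{s\tau}^{-1}D_\tau x$ instead.
Up to sign, its velocity field is $\tau$ evaluated at another point, so it is bounded by $|\tau|_\infty$ and its gradient is bounded by $\kappa|\nabla\tau|_\infty$.

Integrating along the moving points gives the companion result \cite[Proposition 3.4]{rotdcf} as well.
The bound there is $8l|\nabla\tau|_\infty\|x\|$, whereas $2\kappa^3<4$ under (A3).

\begin{proposition}\label{prop:commute}
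Under the same assumptions, for every $l\ge1$,
\[
\|x^{(l)}[D_\rho D_\tau x]-T_\rho D_\tau x^{(l)}[x]\|\le 2^{1-l}\cdot2\kappa^3\,l\,|\nabla\tau|_\infty\|x\|.
\]
\end{proposition}

\section{Conclusion and Discussion}

The stability of RotDCF features reduces to two facts about first derivatives: a non-expansive nonlinearity does not increase them, and a convolution commutes with $V\cdot\nabla$ up to an error of order $|\nabla V|_\infty$.

The factor $2^{1-L}$ should not be read as a benefit of depth.
By Proposition \ref{prop:layer}(a), assumption (A2) makes each layer a strict contraction, so the centered features decay too.
The method does not depend on this contraction.
Remark \ref{rem:l1} shows that it still gives \eqref{eq:original} under the weaker integral bounds on the filters that \cite{rotdcf} extracts from (A2).

\appendix

\section{Proofs in Section \ref{sec:3}}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
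Since $\rho(u+v)=\rho u+\Theta_tv$ and $\Theta_\alpha v=\Theta_{\alpha-t}\Theta_tv$, the substitution $v'=\Theta_tv$ in \eqref{eq:conv} gives $K_lT_\rho=T_\rho K_l$.
Adding $b^{(l)}$ and applying $\sigma$ also commute with $T_\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:layer}]
Let $\|\cdot\|_p$ be the norm of $L^p(\R^2\times S^1)$.
We use Young's inequality in the form
\begin{equation}\label{eq:young}
\|K_Fz\|\le N(F)\|z\|,\qquad
N(F):=\max\Big\{\sup_\lambda\sum_{\lambda'}\|F_{\lambda',\lambda}\|_1,\ \frac{M_{l-1}}{M_l}\sup_{\lambda'}\sum_\lambda\|F_{\lambda',\lambda}\|_1\Big\}.
\end{equation}
To see it, note that $|K_Fz|^2\le N(F)\,K_{|F|}(z^2)$ pointwise, by Cauchy-Schwarz.
Integrating in the order $u,v,\alpha,\beta$ gives
$\|K_{|F|}(z^2)(\cdot,\cdot,\lambda)\|_1=\sum_{\lambda'}\|F_{\lambda',\lambda}\|_1\|z(\cdot,\cdot,\lambda')\|_2^2$,
and summing over $\lambda$ gives \eqref{eq:young}.

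Write $W=W^{(l)}$ and $r=2^{j_l}$.
By \eqref{eq:fb}, the series for a filter with coefficients $a$ converges in $L^2(S^1;H^1(\R^2))$, with
$\|W_{\lambda',\lambda}\|_2\le\frac12\sqrt\pi\,r^{-1}\|a\|_{\FB}$ and
$\|\nabla W_{\lambda',\lambda}\|_2=\sqrt\pi\,r^{-2}\|a\|_{\FB}$.
The filter is supported in $\{|v|\le r\}\times S^1$, which has measure $\pi r^2$.
Hence Cauchy-Schwarz and (A2) give
\begin{equation}\label{eq:filters}
N(W)\le\tfrac12,\qquad N(|\nabla W|)\le r^{-1},\qquad N(|v||\nabla W|)\le1 .
\end{equation}
The first bound proves (a).

Now put $W_\alpha=W_{\lambda',\lambda}(\Theta_\alpha v,\beta)$.
Let $\int$ stand for the sum and the integrals in \eqref{eq:conv}, with $z$ evaluated at $(u+v,\alpha+\beta,\lambda')$.
Integration by parts in $v$ gives
\begin{align*}
V\cdot\nabla K_lz&=-\int z\;V(u)\cdot\nabla_vW_\alpha,\\
K_l(V\cdot\nabla z)&=-\int z\,\big[V(u+v)\cdot\nabla_vW_\alpha+(\operatorname{div}V)(u+v)\,W_\alpha\big].
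\end{align*}
We have $|V(u+v)-V(u)|\le|\nabla V|_\infty|v|$ and $|\operatorname{div}V|\le2|\nabla V|_\infty$.
As $\Theta_\alpha$ preserves lengths, it follows that, pointwise,
\[
|V\cdot\nabla K_lz|\le|V|_\infty\,K_{|\nabla W|}|z|,\qquad
|V\cdot\nabla K_lz-K_l(V\cdot\nabla z)|\le|\nabla V|_\infty\,K_{|v||\nabla W|+2|W|}|z|.
\]
So (b) and (c) also follow from \eqref{eq:young} and \eqref{eq:filters}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Proposition \ref{prop:equiv}, and since $T_\rho$ preserves the norm, we may take $\rho=\mathrm{id}$.
Until the last step, suppose that $\sigma$ is $C^1$ and that $x$ is $C^1$ with compact support.

{\bf The path.}
For $s\in[0,1]$ let $\phi_s=\mathrm{id}-s\tau$.
This map is a bijection of $\R^2$ by the contraction principle.
By the implicit function theorem, $\phi_s^{-1}(u)$ is $C^1$ in $(s,u)$, with $|\nabla\phi_s^{-1}|_\infty\le\kappa$.
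Define
\[
y_s=x\circ\phi_1\circ\phi_s^{-1},\qquad V_s=\tau\circ\phi_s^{-1},\qquad \cD=\partial_s-V_s\cdot\nabla .
\]
Then $y_0=D_\tau x$, $y_1=x$, $|V_s|_\infty=|\tau|_\infty$ and $|\nabla V_s|_\infty\le\kappa|\nabla\tau|_\infty$.
For any $C^1$ family $f_s$, the chain rule reads
\begin{equation}\label{eq:material}
\partial_s(f_s\circ\phi_s)=(\cD f_s)\circ\phi_s .
\end{equation}
Since $y_s\circ\phi_s$ does not depend on $s$, we obtain the transport equation $\cD y_s=0$.

A $C^1$ diffeomorphism $g$ of $\R^2$ has $|\det\nabla g|\le|\nabla g|_\infty^2$, and therefore
\begin{equation}\label{eq:cov}
\|f\circ g^{-1}\|\le|\nabla g|_\infty\|f\| .
\end{equation}
Taking $g=\phi_s\circ\phi_1^{-1}=(1-s)\phi_1^{-1}+s\,\mathrm{id}$ gives $\|y_s\|\le\kappa\|x\|$.

{\bf Propagation through the layers.}
Let $z_s^l=x^{(l)}[y_s]-x^{(l)}[0]$.
By induction $x^{(l)}[0]$ does not depend on $u$, so
\[
z_s^0=y_s,\qquad z_s^l=\sigma(K_lz_s^{l-1}+c_l)-\sigma(c_l),
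\]
where $c_l=K_lx^{(l-1)}[0]+b^{(l)}$ depends on neither $s$ nor $u$.
The filters are integrable and compactly supported.
Differentiating under the integral, we see by induction that $z_s^l$ is $C^1$ in $(s,u)$, with bounded derivatives and compact support.
In particular it is regular.
As $|\sigma'|\le1$, we have pointwise
\[
|z_s^l|\le|K_lz_s^{l-1}|,\qquad
|V_s\cdot\nabla z_s^l|\le|V_s\cdot\nabla K_lz_s^{l-1}|,\qquad
|\cD z_s^l|\le|\cD K_lz_s^{l-1}| .
\]
The first two inequalities and Proposition \ref{prop:layer}(a), (b) give
\begin{equation}\label{eq:size}
\|z_s^l\|\le2^{-l}\kappa\|x\|,\qquad
\|V_s\cdot\nabla z_s^l\|\le2^{1-l}\kappa\,2^{-j_l}|\tau|_\infty\|x\| .
\end{equation}
Since $\partial_s$ commutes with $K_l$, the third inequality and Proposition \ref{prop:layer}(a), (c) give
\[
\|\cD z_s^l\|\le\tfrac12\|\cD z_s^{l-1}\|+2\kappa|\nabla\tau|_\infty\|z_s^{l-1}\| .
\]
Starting from $\cD z_s^0=0$, induction yields
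\begin{equation}\label{eq:defect}
\|\cD z_s^l\|\le2^{1-l}\cdot2\kappa^2\,l\,|\nabla\tau|_\infty\|x\| .
\end{equation}

{\bf Integration.}
The theorem follows from \eqref{eq:size}, \eqref{eq:defect} and Minkowski's inequality, because
\[
x^{(L)}[x]-x^{(L)}[D_\tau x]=\int_0^1\partial_sz_s^L\,ds=\int_0^1\big(\cD z_s^L+V_s\cdot\nabla z_s^L\big)\,ds .
\]

{\bf General $\sigma$ and $x$.}
Mollifying $\sigma$ gives non-expansive $C^1$ functions $\sigma_n$ that converge uniformly to $\sigma$.
Choose compactly supported $C^1$ inputs $x_n\to x$ in $L^2$, so that $D_\tau x_n\to D_\tau x$ by \eqref{eq:cov}.
The filters lie in $L^1\cap L^2$, so $K_1$ is bounded from $L^2$ to the supremum norm, and every $K_l$ is bounded in the supremum norm.
Hence, at each layer $l\ge1$, the outputs of the $\sigma_n$-network on $x_n$ and $D_\tau x_n$ converge uniformly to those of the $\sigma$-network on $x$ and $D_\tau x$.
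Fatou's lemma carries the bound to the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:commute}]
We make the same reductions on $\rho$, $\sigma$ and $x$.
By \eqref{eq:material},
\[
D_\tau x^{(l)}[x]-x^{(l)}[D_\tau x]=z_1^l\circ\phi_1-z_0^l\circ\phi_0=\int_0^1(\cD z_s^l)\circ\phi_s\,ds .
\]
Apply \eqref{eq:cov} with $g=\phi_s^{-1}$, and then \eqref{eq:defect}.
\end{proof}

\begin{remark}\label{rem:l1}
The constants above depend on the filters only through \eqref{eq:filters}.
Suppose that its first bound is weakened to $N(W)\le1$.
The three bounds are then the conditions $B_l,\,2^{j_l}D_l,\,C_l\le1$ of \cite[Proposition A.1]{rotdcf}.
The constants $\frac12$ and $2$ in Proposition \ref{prop:layer} become $1$ and $3$, and the same proof bounds the left side of \eqref{eq:original} by
\[
\big(3\kappa^2L|\nabla\tau|_\infty+\kappa\,2^{-j_L}|\tau|_\infty\big)\|x\| .
\]
Under (A3) we have $3\kappa^2<\frac{75}{16}<8$, so this also implies \eqref{eq:original}.
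\end{remark}

\end{document}
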